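# A Short Convergence Proof for Four Multi-Objective Evolutionary Algorithms on Finite Search Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract-** We give a short, self-contained proof of the convergence theorems of Rudolph and Agapie for the algorithms VV, AR1, PR and AR2. As in the original, the search space is finite and the offspring are governed by an irreducible (VV, AR1) or positive (PR, AR2) transition matrix. The proof for bounded archives rests on two observations: no point is drawn into a free place twice, and after the last such draw it suffices to generate each optimal point once. The formula for the limiting archive size needs two conventions that the original leaves tacit: the drawing routine does not idle, and, if the capacity exceeds the number of optimal values, no optimal value is stored twice. Examples show that the formula is false without them.

## 1 Introduction

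Rudolph and Agapie (2000), building on Rudolph (1998) and van Veldhuizen (1999), showed that four abstract evolutionary algorithms converge to the minimal elements of a finite partially ordered fitness set, provided that a certain transition matrix is irreducible or positive. Their analysis culminates in their Proposition 4, on a population of bounded size. Its proof follows non-optimal members through repeated replacements and distinguishes two cases according to the capacity.

Later analyses of bounded archives (Knowles and Corne 2003; Laumanns 2007; López-Ibáñez et al. 2011; Li et al. 2023) compare whole archives. The simplest scheme known to us is the one used, for more elaborate selection rules, in Laumanns (2007) and Li et al. (2023). One keeps the archive an antichain, excludes cycles of archives by a potential function or a no-revisit lemma, and then examines the archives that no longer change.

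The proof given here considers one point at a time. It needs no antichain invariant, no potential or order on archives, and no induction along chains of replacements. Its first step is a familiar consequence of transitivity, used for instance in Li et al. (2023, Lemma 2), and its last step is also standard (compare Laumanns 2007, Theorem 3). What we have not seen elsewhere is the idea of cutting the run at its last draw, after which a second use of transitivity gives optimality and stability together.

Section 2 fixes the notation and proves the one probabilistic fact required. Section 3 proves the convergence results for all four algorithms, section 4 gives examples, and section 5 concludes.

## 2 Mathematical Prelude

### 2.1 Partially Ordered Sets

Let $\mathcal X$ be a finite search space and let $f$ map $\mathcal X$ onto a partially ordered set $(\mathcal F,\preceq)$. For $x,y\in\mathcal X$ we abbreviate $f(x)\preceq f(y)$ by $x\preceq y$. If also $f(x)\ne f(y)$, we write $x\prec y$ and say that $x$ *dominates* $y$. We write $x\parallel y$ and call the points *incomparable* if neither $x\preceq y$ nor $y\preceq x$. In particular, points of equal fitness are not incomparable.

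For $S\subseteq\mathcal X$ let $\mathcal M_f(S)$ consist of the points of $S$ that no point of $S$ dominates. The points of $\mathcal X^*=\mathcal M_f(\mathcal X)$ are *optimal*, and $\mathcal F^*=f(\mathcal X^*)$ is the set of minimal elements of $\mathcal F$. An optimal point of $S$ always lies in $\mathcal M_f(S)$. Since $\mathcal X$ is finite, every non-optimal point is dominated by an optimal one.

The deviation of a set $F\subseteq\mathcal F$ from $\mathcal F^*$ is measured by
$$d(F,\mathcal F^*)=|F\cup\mathcal F^*|-|F\cap\mathcal F^*|\qquad\text{or}\qquad \delta_{\mathcal F^*}(F)=|F\setminus\mathcal F^*|.$$
These quantities, like the archive size, are bounded by $|\mathcal X|$. Their convergence with probability one therefore implies convergence in mean.

### 2.2 Random Populations

A run consists of populations $B_t\in\mathcal X^n$ and archives $A_t\subseteq\mathcal X$ for $t\ge0$. In set operations a population stands for the set of its entries, and these are said to be *generated* at time $t$. The two hypotheses of Rudolph and Agapie are:

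**(I)** $(B_t)_{t\ge0}$ is a homogeneous Markov chain on $\mathcal X^n$ with irreducible transition matrix.

**(P)** Given the run up to time $t$, the population $B_{t+1}$ has distribution $G(A_t,\cdot)$, where $G$ is a fixed stochastic matrix with positive entries.

The following fact is classical.

**Lemma 1**
Under (I) or (P), with probability one every point is generated infinitely often.

**Proof:** Fix $x\in\mathcal X$. There are $L\ge1$ and $\varepsilon>0$ such that, for every $s$ and given $B_0,\dots,B_s$, the point $x$ is generated within the next $L$ steps with probability at least $\varepsilon$. Under (P), take $L=1$ and the least entry of $G$. Under (I), choose from each state a path of positive length and probability to $(x,\dots,x)$, and take the greatest length and the least probability of these paths.

Hence $x$ is absent from $B_{s+1},\dots,B_{s+jL}$ with probability at most $(1-\varepsilon)^j$, which tends to $0$ as $j\to\infty$. A union over the countably many pairs $(x,s)$ gives the claim. □

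## 3 Base Algorithms & Their Analysis

All four algorithms start from a random $B_0\in\mathcal X^n$ and $A_0=\mathcal M_f(B_0)$. In each iteration they generate $B_{t+1}$ and then select $A_{t+1}$ from $A_t$ and $B_{t+1}$. They differ as follows.

| | unbounded archive | at most $m$ members |
|---|---|---|
| $B_{t+1}$ generated from $B_t$ | VV | AR1 |
| $B_{t+1}$ generated from $A_t$ | PR | AR2 |

### 3.1 Algorithms VV and PR

Here the selection rule is $A_{t+1}=\mathcal M_f(A_t\cup B_{t+1})$. The next statement combines Propositions 1 and 3 of Rudolph and Agapie (2000).

**Proposition 1**
For VV under (I) and for PR under (P), $d(f(A_t),\mathcal F^*)\to0$ with probability one and in mean.

**Proof:** Every optimal point of $A_t\cup B_{t+1}$ lies in $A_{t+1}$. By Lemma 1, with probability one $\mathcal X^*\subseteq A_t$ for all large $t$. For these $t$ every non-optimal point is dominated by a member of $A_t$, so $A_{t+1}=\mathcal X^*$. □

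### 3.2 Algorithms AR1 and AR2

Let $m\ge n$. The following procedure, started with $A=A_t$ and $B=B_{t+1}$, ends with $A=A_{t+1}$.

```
C = ∅
foreach b ∈ M_f(B) do
    D_b = {a ∈ A : b ≺ a}
    if D_b ≠ ∅ then A ← (A \ D_b) ∪ {b}        (replacement)
    if a ∥ b for all a ∈ A then C ← C ∪ {b}
endfor
k = min{m − |A|, |C|}
A ← A ∪ draw(k, C)                              (draw)
```

The routine *draw* picks at most $k$ points of $C$ by any method, and we call these points *drawn*. A replacement does not enlarge the archive, so $|A|\le m$ throughout.

The main result corresponds to Propositions 2 and 4 of Rudolph and Agapie (2000).

**Proposition 2**
Consider AR1 under (I) or AR2 under (P).

(a) With probability one, $A_t$ is eventually equal to a fixed set $A_\infty\subseteq\mathcal X^*$. Hence $\delta_{\mathcal F^*}(f(A_t))\to0$ with probability one and in mean.

(b) Suppose that *draw* returns at least one point whenever $k\ge1$. Then, with probability one, $|A_\infty|=m$ or $f(A_\infty)=\mathcal F^*$. If moreover $m\le|\mathcal F^*|$, or the archive never holds two optimal points of equal fitness, then $|A_t|\to\min\{m,|\mathcal F^*|\}$ with probability one and in mean.

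**Proof:** By Lemma 1 it suffices to consider a run in which every optimal point is generated infinitely often. Each time, such a point lies in $\mathcal M_f(B)$ and is processed by the loop.

*No point is drawn twice.* Once $b$ has been drawn, the archive has a member $a\preceq b$. This remains true, because a member leaves only in exchange for a point that dominates it. So $b$ never gets into $C$ again. Since $\mathcal X$ is finite, there is a time $T$ after which nothing is drawn.

*After $T$, one occurrence of each optimal point suffices.* When an optimal $x$ has just been processed, it dominates no member of the archive. After $T$ this remains true: any newcomer $b$ replaces a member $a$ with $b\prec a$, so $x\prec b$ would imply $x\prec a$. Thus, once every optimal point has been processed after $T$, no member is dominated by an optimal point. All members are then optimal and no further replacement is possible. This proves (a).

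*A free place means that no value is missing.* Let *draw* be as in (b), let $|A_\infty|<m$, and let an optimal $x$ be processed once more. Nothing is drawn although there is room, so $C=\emptyset$. Hence $x\preceq a$ or $a\preceq x$ for some $a\in A_\infty$. Both points are optimal, so $f(x)=f(a)$. This shows $f(A_\infty)=\mathcal F^*$.

It follows that $\min\{m,|\mathcal F^*|\}\le|A_\infty|\le m$. Either of the last two conditions in (b) also gives $|A_\infty|\le|\mathcal F^*|$, which completes the proof. □

**Remark 1** The conditions in (b) are absent from the original statements, but the size formula is false without them (Examples 3 and 4). The condition on equal fitness discards nothing in the limit. Indeed, if $m>|\mathcal F^*|$ and the formula holds, then $|A_\infty|=|\mathcal F^*|<m$. So $f(A_\infty)=\mathcal F^*$, and $f$ is injective on $A_\infty$. □

**Remark 2** The proof uses nothing about $A_0$ except $|A_0|\le m$. The initial members may even dominate one another. □

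## 4 Instantiations

The hypotheses (I) and (P) are unchanged, so the criteria for variation operators in section 4 of Rudolph and Agapie (2000) can be used as before.

The condition on equal fitness holds trivially if $f$ is injective on $\mathcal X^*$. It holds for every $f$ if duplicates are discarded, as we now check.

**Example 1** *(Discarding duplicates.)* Suppose that each $\mathcal M_f(B_t)$, including $A_0$, is reduced to one representative per fitness value. The proof of Proposition 2 applies with each optimal point replaced by its representative.

By induction, the members of the archive are pairwise incomparable. If $b$ replaces $a$ and the member $a'$ survives, then $b\prec a'$ is false, and so is $a'\preceq b$, which would give $a'\prec a$. A drawn point is incomparable with the members present at its test, and all points inserted since then come from the same reduced set $\mathcal M_f(B)$. Hence no fitness value is stored twice. □

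The next example shows why the proof waits for the last draw.

**Example 2** *(An optimal archive can be spoiled.)* Let $\mathcal X=\{x,y,u,v,w\}$, let $f$ be injective, and let $x\prec u$, $x\prec v$, $y\prec w$ be the only dominance relations. Take $n=m=2$ and let *draw* return $k$ points. The populations $(u,v)$, $(y,y)$, $(x,x)$, $(w,w)$ produce the archives
$$\{u,v\},\quad\{u,v\},\quad\{x\},\quad\{x,w\}.$$
At time 2 every optimal point has been generated and the only member is optimal. Nevertheless, the non-optimal point $w$ is drawn at time 3. □

In the last two examples $\mathcal X=\{0,1\}$ and the populations are independent and uniformly distributed, so both (I) and (P) hold.

**Example 3** *(Equal fitness.)* Let $f$ be constant and $n=m=2$. With probability $1/2$ we have $A_0=\{0,1\}$, and this archive never changes. Its size is $2$, whereas $\min\{m,|\mathcal F^*|\}=1$. □

**Example 4** *(Idle drawing.)* Let $0\parallel1$, $n=1$ and $m=2$, and let *draw* always return the empty set. Then $|A_t|=1$ for all $t$, whereas $\min\{m,|\mathcal F^*|\}=2$. □

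## 5 Conclusions

On a finite search space, irreducibility and positivity serve only to make the optimal points recur. For a bounded archive, convergence to optimal points then follows from two uses of transitivity. The property "some member is at least as good as $b$" survives every update, so the draws come to an end. The property "no member is worse than $x$" survives every replacement, so afterwards each optimal point has to appear only once. This gives the convergence statements of Rudolph and Agapie under their own hypotheses, and their size formula under the two conventions it requires.
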